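# THE RANGE OF A NON CONVEX INTEGRAL FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

We determine the possible sets of finite values of $\int_\Omega f(x,Du)\,dx$ on $W^{1,1}_0(\Omega,\mathbf R^n)$, where $\Omega\subset\mathbf R^d$ is a bounded Lipschitz domain and $f$ is finite, continuous and superlinear, with no upper bound imposed. If $d=1$ or $n=1$, only half-lines occur. If $d,n\ge2$, the sets which occur are exactly the analytic (Suslin) sets which are bounded below and contain a half-line. Each of them is obtained with a smooth integrand, which can be taken polyconvex when the set has a least element.

## Introduction.

Let $\Omega\subset\mathbf R^d$ be a bounded connected open set with Lipschitz boundary, and let $\mathbf M$ be the space of $n\times d$ matrices. We call $f:\overline\Omega\times\mathbf M\to\mathbf R$ *admissible* if it is continuous and $f(x,\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$, uniformly in $x$. On $X=W^{1,1}_0(\Omega,\mathbf R^n)$ we consider the functional
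$$I_f(u)=\int_\Omega f(x,Du(x))\,dx$$
and its range
$$R(I_f)=\{I_f(u):u\in X\}\cap\mathbf R .$$

For $d=1$, Caligaris [1] deduced the existence of a minimum, without convexity, from the inclusion
$$R(I_{f^{**}})\subset R(I_f),\tag{1}$$
where $f^{**}$ is the convex envelope of $f$ in $\xi$. A feature of his result is that it needs no growth condition from above, only the finiteness of $f^{**}$. For admissible $f$ it shows that $R(I_f)$ is a closed half-line.

We ask how much of this description survives in several variables. It is classical that the minimum may be lost, and that for $n\ge2$ the infimum may exceed that of $I_{f^{**}}$. These facts concern only the left end of the range. Under the usual two-sided polynomial bounds $R(I_f)$ is still a half-line, and we shall see that the same holds for every admissible $f$ when $n=1$.

Our main result, Theorem 8, says that for $d,n\ge2$ only three elementary restrictions remain: the range is analytic, it is bounded below, and it contains a half-line. Every set with these properties is the range of $I_f$ for a $C^\infty$ integrand which grows as fast as we please. If the set has a least element, $f$ can also be taken polyconvex. Thus the range of a smooth, coercive, weakly lower semicontinuous integral may be $\{0\}\cup[1,+\infty)$, or a Cantor set together with a half-line, or a set which is not Borel.

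The construction also gives a real analytic polyconvex integrand whose minimizer is separated from all other maps by a fixed amount of energy. Finally, it shows that (1) cannot be restored, even after taking closures, by using the quasiconvex envelope. Our integrands depend on $x$, and we obtain no upper bound on their growth.

## Some Notations and Preliminaries.

We write $|\cdot|$ for euclidean norms and for Lebesgue measure, and we set $B_\mu=\{\xi\in\mathbf M:|\xi|\le\mu\}$ and $\mathcal D=C_c^\infty(\Omega,\mathbf R^n)$. A *half-line* is a set $[m,+\infty)$ or $(m,+\infty)$ with $m\in\mathbf R$. An integrand is *smooth* if it is $C^\infty$ on $\mathbf R^d\times\mathbf M$.

A non-empty subset of $\mathbf R$ is *analytic* if it is a continuous image of $\mathbf N^{\mathbf N}$. The image of a Borel subset of a Polish space under a real Borel function is analytic, and there are analytic sets which are not Borel [2].

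Let $T(\xi)$ be the list of all minors of $\xi$, its entries included. An integrand is *polyconvex* if, for every $x$, it is a convex function of $T(\xi)$. The polyconvex hull of a compact set $K\subset\mathbf M$ is
$$K^{pc}=\{\xi:T(\xi)\in\operatorname{co}T(K)\}.$$

We use two standard facts, valid for $p>d$ (see [3], [4]).

- Bounded subsets of $W_0^{1,p}=W_0^{1,p}(\Omega,\mathbf R^n)$ are equicontinuous. Closed balls are compact and metrizable in the weak topology, and weak convergence of a sequence implies uniform convergence.
- If $f$ is continuous, bounded below and polyconvex, then $I_f$ is sequentially weakly lower semicontinuous on $W^{1,p}_0$.

Fix a smooth convex $\theta:\mathbf R\to\mathbf R$ which vanishes on $(-\infty,0]$ and is positive on $(0,+\infty)$. A *penalty* is a finite sum of functions
$$\rho(x)\,\theta\big(A(T(\xi))\big),\qquad 0\le\rho\in C_c^\infty(\Omega),\quad A\text{ real valued and affine}.$$
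Penalties are smooth, non-negative and polyconvex.

A family $v^s\in\mathcal D$, defined for small $s>0$, is a *slight modification* of $v\in\mathcal D$ if $\|Dv^s\|_\infty$ stays bounded and $|\operatorname{supp}(v^s-v)|\to0$ as $s\to0$. In this case $v^s\to v$ uniformly and in $W_0^{1,p}$ for every finite $p$. Moreover
$$h(\cdot,Dv^s)\to h(\cdot,Dv)\quad\text{in }L^1(\Omega)\tag{2}$$
for every continuous $h$ on $\overline\Omega\times\mathbf M$.

## Problems with one variable or one unknown.

We begin with the restrictions which hold in all dimensions.

**LEMMA 1.** *If $f$ is admissible, then $R(I_f)$ is analytic, is bounded below and contains $[I_f(0),+\infty)$.*

*Proof.* The integrand is bounded below, and hence so is $I_f$. By Fatou's lemma $I_f$ is lower semicontinuous in the norm of the separable Banach space $X$. So it is a Borel function, and $R(I_f)$ is analytic. For $0\ne v\in\mathcal D$, the function $t\mapsto I_f(tv)$ is finite and continuous, and it tends to $+\infty$ with $t$. ■

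**THEOREM 2.** *If $f$ is admissible and $\min(d,n)=1$, then $R(I_f)$ is a half-line.*

*Proof.* Let $I_f(u)<+\infty$ and put $\varphi=f(\cdot,Du)-f(\cdot,0)\in L^1(\Omega)$. By Lemma 1 it suffices to obtain all values between $I_f(0)$ and $I_f(u)$.

If $d=1$, the vector measure $S\mapsto\int_S(u',\varphi)\,dx$ has convex range by Lyapunov's theorem. So for each $t\in[0,1]$ there is a set $S$ with $\int_Su'=0$ and $\int_S\varphi=t\int_\Omega\varphi$. The map $w\in X$ with $w'=1_Su'$ satisfies $I_f(w)=(1-t)I_f(0)+tI_f(u)$.

If $n=1$, let $u_s=\max\{-s,\min\{u,s\}\}\in X$ for $0\le s\le+\infty$. Then
$$I_f(u_s)=I_f(0)+\int_{\{|u|<s\}}\varphi\,dx .$$
This is continuous in $s$, because $Du$, and with it $\varphi$, vanishes a.e. on each set $\{|u|=s\}$. ■

The next example explains why we require continuity: for $d\ge2$, finiteness alone allows trivial counterexamples. Let $\Omega=(0,1)^2$ and $n=1$. Let $a\ge0$ be a finite Borel function which is integrable on no interval, and put
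$$f(x,\xi)=a(x_2)|\xi_1|+(|\xi|^2-1)^2 .$$
For $u\in X$ the function $m(x_2)=\int_0^1|u|\,dx_1$ has a continuous representative, and $m(x_2)\le\int_0^1|\partial_1u|\,dx_1$ a.e. Since $f^{**}\ge a(x_2)|\xi_1|$, finiteness of $I_{f^{**}}(u)$ gives $\int am<+\infty$, and hence $u=0$. As $f^{**}(x,0)=0$, we find $R(I_{f^{**}})=\{0\}$ and $R(I_f)=\{1\}$.

## Problems with several variables and several unknowns.

In this section $d,n\ge2$ and $p=2d$. We also fix an arbitrary non-decreasing function $\Psi:[0,+\infty)\to[0,+\infty)$.

The idea is to add to a given map a steep holomorphic oscillation, carried by a thin tube which passes near every point of $\Omega$. A penalty then leaves a competitor two choices: to follow the oscillation along the whole tube, or to have moderate slope along the whole tube. The second choice is excluded if the competitor is already known to be steep on one short segment. The first forces it to be uniformly close to the given map. This makes it still steeper on a new segment, and so the argument can be repeated.

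The alternative comes from a classical property of planar quasiregular maps.

**THEOREM 3** ([5], Chapters 3 and 5). *Let $U\subset\mathbf R^2$ be open and connected. Let $h:U\to\mathbf R^2$ be Lipschitz, with $|Dh|^2\le K\det Dh$ a.e. for some constant $K>0$. Then either $h$ is constant or $\det Dh>0$ a.e.*

We first show how to enforce a differential inclusion with a finite integrand.

**LEMMA 4.** *Let $z_1,\dots,z_m\in\mathcal D$, let $\mu,L>0$, and put*
$$K_x=B_\mu\cup\{Dz_1(x),\dots,Dz_m(x)\}.\tag{3}$$
*Let $\mathcal K\subset W^{1,p}_0$ be weakly compact, and suppose that no $w\in\mathcal K$ satisfies $Dw(x)\in K_x^{pc}$ a.e. Then there is a penalty $P$ such that $P(x,\cdot)=0$ on $K_x$ for every $x$, and $I_P>L$ on $\mathcal K$.*

*Proof.* Let $x_0\in\Omega$ and $\xi_0\notin K_{x_0}^{pc}$. There is an affine function $A$ which is positive at $T(\xi_0)$ and negative on $T(K_{x_0})$. By continuity it is negative on $T(K_x)$ for all $x$ in a neighbourhood of $x_0$. Take $\rho\ge0$ supported in this neighbourhood, with $\rho(x_0)>0$. The penalty $\rho(x)\theta(A(T(\xi)))$ vanishes whenever $\xi\in K_x$, and it is positive near $(x_0,\xi_0)$.

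The positivity sets of countably many such penalties cover $\{(x,\xi):x\in\Omega,\ \xi\notin K_x^{pc}\}$. So for each $w\in\mathcal K$ a multiple $P_w$ of one of them satisfies $I_{P_w}(w)>L$. By lower semicontinuity, $I_{P_w}>L$ on a weak neighbourhood of $w$ in $\mathcal K$. We cover $\mathcal K$ by finitely many of these neighbourhoods and add the corresponding penalties. ■

**LEMMA 5.** *Let $v_1,\dots,v_m\in\mathcal D$, not necessarily distinct. Let $\mathcal B\subset W_0^{1,p}$ be bounded, let $\mu,\varepsilon>0$, and let $[a,b]\subset\Omega$ be a segment with $a\ne b$. There are slight modifications $z_k=z_k^r$ of the $v_k$ with the following properties for all small $r$, where $K_x$ is given by (3).*

*(i) If $w\in\mathcal B$ and $Dw(x)\in K_x^{pc}$ a.e., then either*
$$|w(a)-w(b)|\le(\mu+1)|a-b|$$
*or $\|w-v_k\|_\infty<\varepsilon$ for some $k$.*

*(ii) For all $x$ in a non-empty open set and for every $k$,*
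$$Dz_k(x)\notin\big(B_\mu\cup\{Dz_l(x):l\ne k\}\big)^{pc}.$$

*Proof. Step 1: the tube.* Choose $\delta>0$ such that all maps $w-v_k$, $w\in\mathcal B$, vary by at most $\varepsilon/5$ between points at distance at most $\delta$. Let $F\subset\Omega$ be a finite set which is $\delta$-dense in $\overline\Omega$.

Prolong $[a,b]$ beyond $b$ to a segment $[a,c]\subset\Omega$, of length $\ell$. Since $d\ge2$, the open set $\Omega\setminus[a,b]$ is connected, and its compactly supported diffeomorphisms act transitively on tuples of distinct points of any given length. Take one which carries suitable points of $(b,c)$ onto $F\setminus[a,b]$, and extend it by the identity. Composing it with a rigid motion, we obtain a diffeomorphism $\Theta$ of $\mathbf R^d$ with $D\Theta$ and $D(\Theta^{-1})$ bounded, such that the arc
$$\gamma(t)=\Theta(t,0,\dots,0),\qquad 0\le t\le\ell,$$
lies in $\Omega$, begins with the segment $[a,b]$, and contains $F$.

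Write $y=(y_1,y')=(y_1,y_2,y'')$, where $y''$ is absent if $d=2$. Let $\eta\in C_c^\infty(\mathbf R)$ equal $1$ on $[0,\ell]$, with $\Theta(\operatorname{supp}\eta\times\{0\})\subset\Omega$. Let $\zeta\in C_c^\infty(\mathbf R^{d-1})$ equal $1$ on $[-1,1]^{d-1}$. We identify $\mathbf C$ with the plane of the first two coordinates of $\mathbf R^n$ and define
$$\phi_r(\Theta(y))=r\,\eta(y_1)\,\zeta(y'/r)\exp\frac{\mathrm i(y_1+\mathrm iy_2)}{r},\qquad z_k=v_k+k\lambda\phi_r .$$
The number $\lambda\ge1$ will be chosen independently of $r$. Below, $C$ denotes constants independent of $r$ and $\lambda$. For small $r$ we have $\phi_r\in\mathcal D$ and
$$\|\phi_r\|_\infty\le Cr,\qquad\|D\phi_r\|_\infty\le C,\qquad|\operatorname{supp}\phi_r|\le Cr^{d-1}.$$
So, for fixed $\lambda$, the $z_k$ are slight modifications of the $v_k$.

*Step 2: the hull.* Let $Q_r=(0,\ell)\times(-r,r)^{d-1}$, and let $x=\Theta(y)$ with $y\in Q_r$. Let $J$ be the $d\times2$ matrix with columns $\partial_1\Theta(y)$ and $\partial_2\Theta(y)$, and let $\Pi:\mathbf R^n\to\mathbf R^2$ be the projection on the first two coordinates. The quadratic form
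$$q_x(\xi)=\det(\Pi\xi J)$$
is a linear combination of the $2\times2$ minors of $\xi$. On $Q_r$ the map $\phi_r\circ\Theta$ is holomorphic in $y_1+\mathrm iy_2$, and therefore
$$q_x(D\phi_r(x))=\exp(-2y_2/r)>1/8 .$$

Let $\alpha\in B_{\mu+1}$, or let $\alpha=Dz_l(x)$ with $l\ne k$. Then $Dz_k(x)-\alpha$ differs by at most $C$ from $N\lambda D\phi_r(x)$, where $N$ is an integer with $1\le|N|\le m$. Hence, for large $\lambda$,
$$q_x(Dz_k(x)-\alpha)\ge\lambda^2/8-C\lambda\ge\lambda^2/10 .\tag{4}$$
In particular the $Dz_k(x)$ are distinct and lie outside $B_{\mu+1}$. We claim that, for large $\lambda$,
$$K_x^{pc}\subset B_{\mu+1}\cup\{Dz_1(x),\dots,Dz_m(x)\}\qquad\text{for all }x\in\Theta(Q_r).\tag{5}$$

Let $\xi\in K_x^{pc}$, so that $T(\xi)=\int T\,d\nu$ for a probability measure $\nu$ on $K_x$. Then $\xi$ is the barycentre of $\nu$ and $\int q_x\,d\nu=q_x(\xi)$. Consequently
$$\iint q_x(\alpha-\alpha')\,d\nu(\alpha)\,d\nu(\alpha')=0 .$$
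Put $t_0=\nu(B_\mu)$ and $t_k=\nu(\{Dz_k(x)\})$. The integrand is at least $-C$ on $B_\mu\times B_\mu$, so (4) gives
$$\frac{\lambda^2}{10}\sum_{0\le k<l\le m}t_kt_l\le Ct_0^2 .$$
If $t_0=0$, then $\nu$ is a Dirac mass and $\xi$ is one of the $Dz_k(x)$. If $t_0>0$, then $1-t_0\le C\lambda^{-2}$, and
$$|\xi|\le\mu+C\lambda(1-t_0)\le\mu+C/\lambda .$$
This proves (5), and we now fix $\lambda$. The same argument applies when one of the $Dz_k(x)$ is omitted from both sides of (5). This gives (ii) on $\Theta(Q_r)$.

*Step 3: the alternative.* Let $w$ be as in (i). By (5), $w\circ\Theta$ is Lipschitz on $Q_r$. For almost every $y''$, it is differentiable and the inclusion $Dw\in K_x^{pc}$ holds at almost every point of the slice $(0,\ell)\times(-r,r)\times\{y''\}$. On such a slice consider the planar maps
$$h_k=\Pi\,(w-z_k)\circ\Theta .$$
By (4) and (5), at almost every point one of two things happens. Either $Dw=Dz_k$, and then $Dh_k=0$; or $\det Dh_k\ge\lambda^2/10$ and $|Dh_k|\le C\lambda$. So Theorem 3 applies to each $h_k$.

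If some $h_k$ is constant, then $Dw=Dz_k$ at almost every point of the slice, and all components of $(w-z_k)\circ\Theta$ are constant on it. If no $h_k$ is constant, then almost everywhere on the slice $Dw$ differs from every $Dz_k$. In that case $|Dw|\le\mu+1$, and so
$$|\partial_1(w\circ\Theta)|\le(\mu+1)|\partial_1\Theta|\quad\text{a.e. on the slice.}$$

If $d>2$, we let $y''\to0$ along slices on which the same case occurs, with the same $k$. By continuity we conclude, in every dimension, that either some $w-z_k$ is constant on $\gamma$, or $w$ is $(\mu+1)$-Lipschitz along $\gamma$ with respect to arc length. The latter gives $|w(a)-w(b)|\le(\mu+1)|a-b|$.

Suppose instead that $w-z_k=c_0$ on $\gamma$, and let $r$ be so small that $m\lambda\|\phi_r\|_\infty\le\varepsilon/5$. Then $|w-v_k-c_0|\le\varepsilon/5$ on $F$, and hence $|w-v_k-c_0|\le2\varepsilon/5$ on $\overline\Omega$. Evaluating at a boundary point gives $|c_0|\le2\varepsilon/5$. Therefore $\|w-v_k\|_\infty<\varepsilon$. ■

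We can now prescribe all the values of a functional below a given level. Let $\mathcal C=\{0,1\}^{\mathbf N}$, with the product topology, and let $\mathbf 0=(0,0,\dots)$.

**THEOREM 6.** *Let $L\in\mathbf R$. Let $\Phi:\mathcal C\to\mathbf R\cup\{+\infty\}$ be bounded below, finite at $\mathbf 0$, and lower semicontinuous at every point other than $\mathbf 0$. Then there are a smooth integrand $f$, a constant $\kappa$ and maps $u_\beta\in W_0^{1,p}$, $\beta\in\mathcal C$, such that:*

*(i) $f(x,\xi)\ge\Psi(|\xi|)+|\xi|^p+\kappa$;*

*(ii) $I_f(u_\beta)=\Phi(\beta)$ for every $\beta$;*

*(iii) every $w\in X$ with $I_f(w)\le L$ is one of the $u_\beta$;*

*(iv) $Du_{\mathbf 0}=0$ on a set of measure at least $|\Omega|/2$.*

*If $\Phi$ is lower semicontinuous also at $\mathbf 0$, we can require $f-|\xi|^2$ to be polyconvex.*

*Proof.* We may suppose $L\ge\Phi(\mathbf 0)$. We speak of the *first case* when $\Phi$ is lower semicontinuous at $\mathbf 0$, and of the *second case* otherwise.

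*Step 1: the target values.* For a binary word $\sigma$ of length $j\ge0$, put
$$c_\sigma=\min\big\{\inf\{\Phi(\beta):\beta\text{ extends }\sigma\},\ \Phi(\mathbf 0)+j\big\}-2^{-j}.$$
In the second case we change this definition for the words $0^j$, setting $c_{0^j}=\Phi(\mathbf 0)-2^{-j}$, and we call the words $0^j1$ *exceptional*. In the first case no word is exceptional.

Let $\beta|j$ denote the initial word of $\beta$ of length $j$. In both cases $c_{\beta|j}\to\Phi(\beta)$ for every $\beta$. Let $\Delta=\Phi(\mathbf 0)-\inf\Phi$. If $\tau$ is one of the two successors $\sigma0,\sigma1$ of $\sigma$, then
$$c_\tau>c_\sigma\ \text{ if $\tau$ is not exceptional},\qquad c_\tau>c_\sigma-\Delta\ \text{ if it is.}\tag{6}$$

Choose a smooth convex $g_0$ on $\mathbf M$ with $g_0(\xi)\ge\Psi(|\xi|)$, and let $g(\xi)=g_0(\xi)+|\xi|^2+|\xi|^p$. In the first case put $W=0$. In the second case choose a smooth $W$ on $\mathbf M$, vanishing for $|\xi|\ge1/2$, such that
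$$0\le W\le W(0),\qquad \tfrac14W(0)|\Omega|\ge\Delta+|\Omega|\max_{B_1}g .\tag{7}$$
Finally, choose a ball $O\subset\Omega$ and $0\le\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $O$ and $|\operatorname{supp}\chi|<|\Omega|/2$.

*Step 2: the inductive scheme.* For each $j\ge0$ we construct a smooth integrand $f_j$, a segment $[a_j,b_j]\subset\Omega$ with $a_j\neq b_j$, and maps $u_\sigma\in\mathcal D$ indexed by the words of length $j$. They will satisfy:

- $(A_j)$ $I_{f_j}(u_\sigma)=c_\sigma$;
- $(B_j)$ if $I_{f_j}(w)\le L$, then $|w(a_j)-w(b_j)|\ge(j+3)|a_j-b_j|$;
- $(C_j)$ $|\operatorname{supp}\chi\cup\operatorname{supp}u_{0^j}|<|\Omega|/2$.

Consecutive stages will be related as follows:

- $(D_j)$ $f_{j+1}-f_j$ is a penalty which vanishes for $|\xi|\le j+1$;
- $(E_j)$ if $I_{f_{j+1}}(w)\le L$, then $\|w-u_\tau\|_\infty<2^{-j}$ for some $\tau$ of length $j+1$;
- $(F_j)$ if $\sigma$ has length $j$ and $\tau$ is a successor of $\sigma$, then $\|u_\tau-u_\sigma\|_\infty<2^{-j}$; if $\tau$ is not exceptional, then also
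$$\|Du_\tau-Du_\sigma\|_p<2^{-j},\qquad\|f_i(\cdot,Du_\tau)-f_i(\cdot,Du_\sigma)\|_1<2^{-j}\quad(0\le i\le j).$$

To start, take $a_0\ne b_0$ in $O$ and $u_\emptyset\in C_c^\infty(O,\mathbf R^n)$ with $|u_\emptyset(a_0)-u_\emptyset(b_0)|\ge4|a_0-b_0|$. For $M>0$ put
$$f_0(x,\xi)=g(\xi)+W(\xi)+M\chi(x)|\xi-Du_\emptyset(x)|^p+\kappa .$$
The constant $\kappa$ is determined by $(A_0)$ and does not depend on $M$. Let $L'=L-\kappa|\Omega|$, which is positive, and let
$$\mathcal B=\{w\in W_0^{1,p}:\|Dw\|_p^p\le L'\}.$$
If $I_{f_0}(w)\le L$, then $w\in\mathcal B$ and $\int_O|Dw-Du_\emptyset|^p\le L'/M$. For large $M$, Morrey's inequality on $O$ gives $(B_0)$. Condition $(C_0)$ is clear.

*Step 3: the new maps.* Suppose that stage $j$ is complete. For each successor $\tau$ of a word $\sigma$ of length $j$ we define $\bar v_\tau\in\mathcal D$ such that
$$I_{f_j}(\bar v_\tau)<c_\tau .\tag{8}$$
If $\tau$ is not exceptional, $\bar v_\tau=u_\sigma$ will do, by (6).

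If $\tau$ is exceptional, then $\sigma=0^j$, and the open set $U=\Omega\setminus(\operatorname{supp}\chi\cup\operatorname{supp}u_\sigma)$ has measure greater than $|\Omega|/2$. Take $\rho\in C_c^\infty(U)$ with $0\le\rho\le1$, equal to $1$ on an open set of measure greater than $|\Omega|/2$. With $\mathbf e$ a unit vector of $\mathbf R^n$, put
$$\omega(x)=\frac{9}{10k}\,\rho(x)\sin(kx_1)\,\mathbf e .$$
For large $k$ we have $\|\omega\|_\infty<2^{-j}$ and $|D\omega|\le1$, and $|D\omega|\ge1/2$ on a set of measure at least $|\Omega|/4$. On $U\times B_1$ we have $f_j=g+W+\kappa$. So (7) gives $I_{f_j}(u_\sigma+\omega)\le c_\sigma-\Delta$, and $\bar v_\tau=u_\sigma+\omega$ satisfies (8).

The maps $\bar v_\tau$, in place of the $u_\tau$, satisfy $(C_{j+1})$ and $(F_j)$ as well as (8). These are finitely many strict inequalities. By (2) and the definition of a slight modification, they persist under such a modification when its parameter is small. We make two of them in succession, keeping all these inequalities.

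First, fix $a_{j+1}\in\Omega$ and a smooth map $\vartheta:\mathbf R^d\to\mathbf R^n$, supported in the open unit ball, with
$$|\vartheta(0)|\ge j+5+\max_\tau\|D\bar v_\tau\|_\infty .$$
For a small $s>0$, put $v_\tau(x)=\bar v_\tau(x)+s\,\vartheta((x-a_{j+1})/s)$, and choose $b_{j+1}$ at distance $s$ from $a_{j+1}$. Then
$$|v_\tau(a_{j+1})-v_\tau(b_{j+1})|\ge(j+5)s\qquad\text{for every }\tau.\tag{9}$$

Second, with $s$ now fixed, apply Lemma 5 to the maps $v_\tau$, the set $\mathcal B$ and the *old* segment $[a_j,b_j]$, with
$$\mu=j+1,\qquad\varepsilon=\min\{s/2,\,2^{-j-1}\}.$$
Let $u_\tau$ be the resulting maps. We take $r$ so small that $(C_{j+1})$ and $(F_j)$ hold, $I_{f_j}(u_\tau)<c_\tau$, and $\|u_\tau-v_\tau\|_\infty<2^{-j-1}$.

*Step 4: the new integrand.* The set
$$\mathcal K=\big\{w\in\mathcal B:\ |w(a_j)-w(b_j)|\ge(j+3)|a_j-b_j|,\ \ \|w-v_\tau\|_\infty\ge\varepsilon\ \text{ for all }\tau\big\}$$
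is weakly compact. Since $\mu+1<j+3$, Lemma 5 (i) shows that it satisfies the hypothesis of Lemma 4 for the maps $u_\tau$. So there is a penalty $P$ with $I_P>L'$ on $\mathcal K$, which vanishes for $|\xi|\le j+1$ and at all points $(x,Du_\tau(x))$.

By Lemma 5 (ii), we can also apply Lemma 4 to the one-point set $\{u_\tau\}$ and the maps $u_{\tau'}$, $\tau'\ne\tau$. After multiplication by a positive constant we obtain a penalty $P_\tau$, vanishing for $|\xi|\le j+1$, with
$$I_{P_\tau}(u_\tau)=c_\tau-I_{f_j}(u_\tau),\qquad I_{P_\tau}(u_{\tau'})=0\quad(\tau'\ne\tau).$$
Put $f_{j+1}=f_j+P+\sum_\tau P_\tau$. Then $(A_{j+1})$ and $(D_j)$ hold.

Let $I_{f_{j+1}}(w)\le L$. Then $w\in\mathcal B$, and $w$ satisfies the inequality in $(B_j)$. Since $f_j\ge\kappa$, we have $I_P(w)\le L'$, so $w\notin\mathcal K$. Hence $\|w-v_\tau\|_\infty<\varepsilon$ for some $\tau$. This gives $(E_j)$ and, by (9), also $(B_{j+1})$. The induction is complete.

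*Step 5: the limit.* Let $f=\sup_jf_j$. By the conditions $(D_i)$, $i\ge j$, we have $f=f_j$ for $|\xi|\le j+1$. So $f$ is finite and smooth, and it satisfies (i). In the first case, $f-|\xi|^2$ is the sum of a convex integrand and a series of penalties, and so it is polyconvex.

Each $\beta\in\mathcal C$ has at most one exceptional initial word. By $(F_j)$, the maps $u_{\beta|j}$ therefore converge in $W_0^{1,p}$ to a map $u_\beta$. For all large $i$, the sequence $f_i(\cdot,Du_{\beta|j})$, $j\ge i$, converges in $L^1$, necessarily to $f_i(\cdot,Du_\beta)$, and
$$|I_{f_i}(u_\beta)-c_{\beta|i}|\le2^{1-i}.$$
Monotone convergence now gives (ii). Assertion (iv) follows from $(C_j)$ and the convergence in measure of $Du_{0^j}$.

Finally, let $I_f(w)\le L$. By $(E_j)$ there are words $\tau_j$ of length $j$ such that $u_{\tau_j}\to w$ uniformly. Along a subsequence, the $\tau_j$ converge letter by letter to some $\beta\in\mathcal C$. When $\tau_j$ extends $\beta|i$, the conditions $(F_k)$ give $\|u_{\tau_j}-u_{\beta|i}\|_\infty\le2^{1-i}$. Hence $\|w-u_{\beta|i}\|_\infty\le2^{1-i}$ for every $i$, and $w=u_\beta$. ■

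It remains to see which sets of values $\Phi$ can have. The next lemma is a variant of the classical description of analytic sets as ranges of semicontinuous functions.

**LEMMA 7.** *Let $E\subset\mathbf R$ be non-empty, analytic and bounded below. There is a function $\Phi$ as in Theorem 6 whose set of finite values is $E$. If $E$ has a least element, $\Phi$ can be taken lower semicontinuous on all of $\mathcal C$.*

*Proof.* Let $\pi:\mathbf N^{\mathbf N}\to E$ be continuous and onto. Denote by $E(s_1,\dots,s_i)$ the image under $\pi$ of the sequences which begin with $s_1,\dots,s_i$.

Let $S$ consist of a countable dense subset of $E$ together with the points of $E$ which are isolated from the left. Then $S$ is countable, and every point of $E$ is the limit of a non-decreasing sequence in $S$. Fix a map of $\{0,1,2,\dots\}$ onto $S\times\mathbf N$.

Each $\beta\ne\mathbf 0$ can be written as $0^{k_1}1\,0^{k_2}1\cdots$, with one exponent $k_i\ge0$ for each digit $1$. Let $(t_i,s_i)\in S\times\mathbf N$ be the image of $k_i$. Call $\beta$ *good* if the finite or infinite sequence $(t_i)$ is non-decreasing and
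$$\operatorname{dist}\big(t_i,E(s_1,\dots,s_i)\big)\le1/i$$
for each of its indices. Put $\Phi(\beta)=\sup_it_i$ if $\beta$ is good, and $\Phi(\beta)=+\infty$ otherwise. Let $\Phi(\mathbf 0)$ be a point of $E$, the least one if there is one.

If $\beta$ is good and has finitely many digits $1$, then $\Phi(\beta)\in S$. If it is good and has infinitely many, the continuity of $\pi$ gives $\Phi(\beta)=\pi(s_1,s_2,\dots)\in E$. Conversely, given $t=\pi(s_1,s_2,\dots)$, choose non-decreasing $t_i\in S$ with $|t_i-t|\le1/i$. The pairs $(t_i,s_i)$ come from a good $\beta$, and $\Phi(\beta)=t$.

If $\beta\ne\mathbf 0$ is not good, this is already seen on an initial word, so $\Phi=+\infty$ near $\beta$. If $\beta$ is good, then $\Phi\ge t_i$ on all sequences which agree with $\beta$ up to its $i$-th digit $1$. So $\Phi$ is lower semicontinuous away from $\mathbf 0$. It is so at $\mathbf 0$ as well when $\Phi(\mathbf 0)=\min E$. ■

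**THEOREM 8.** *Let $d,n\ge2$, and let $\Psi:[0,+\infty)\to[0,+\infty)$ be non-decreasing. For a set $E\subset\mathbf R$ the following are equivalent:*

*(a) $E=R(I_f)$ for some admissible $f$;*

*(b) $E$ is analytic, is bounded below and contains a half-line;*

*(c) $E=R(I_f)$ for some smooth $f$ with $f(x,\xi)\ge\Psi(|\xi|)+|\xi|^{2d}-C$, where $C$ is a constant.*

*The integrand in (c) can be chosen polyconvex if and only if $E$ has, in addition, a least element. In that case even $f-|\xi|^2$ can be made polyconvex.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Lemma 1.

Assume (b), and choose $L$ with $[L,+\infty)\subset E$. Apply Theorem 6 to the function $\Phi$ of Lemma 7. By assertion (ii) of that theorem, $E\subset R(I_f)$. By (ii) and (iii), $R(I_f)\subset E\cup(L,+\infty)=E$. This proves (c).

If $E$ has a least element, the same construction makes $f-|\xi|^2$ polyconvex. Conversely, if the integrand in (c) is polyconvex, then $I_f$ is coercive and weakly lower semicontinuous on $W^{1,p}_0$, so it attains its minimum. ■

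The simplest choice of $\Phi$ gives an example which is stable under perturbation.

**COROLLARY 9.** *Let $d,n\ge2$ and $L>0$. There are a smooth admissible $f$, with $f-|\xi|^2$ polyconvex, and a map $u\in X$ such that*
$$I_f(u)=0,\qquad I_f(w)>L\quad\text{for every }w\in X\setminus\{u\}.\tag{10}$$
*The map $u$ is Lipschitz on no ball in $\Omega$. Every continuous integrand $h$ with $|h-f|\le L/(3|\Omega|)$ satisfies $I_h(w)>I_h(u)+L/3$ for all $w\ne u$, and some of these $h$ are real analytic and polyconvex.*

*Proof.* Apply Theorem 6 with $\Phi(\mathbf 0)=0$ and $\Phi=+\infty$ elsewhere, and let $u=u_{\mathbf 0}$. This gives (10), from which the inequality for $I_h$ follows at once.

If $u$ were Lipschitz on a ball, then $t\mapsto I_f(u+tv)$ would be continuous for every $v\in\mathcal D$ supported in that ball. This contradicts (10).

By Whitney's approximation theorem [6], there is a real analytic $h$ such that $h-f$ and its derivatives up to order two are uniformly as small as we wish. Then $|\xi|^2+h-f$ is convex in $\xi$. Adding $f-|\xi|^2$, we see that $h$ is polyconvex. ■

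For vector valued maps it is natural to replace the convex envelope in (1) by the quasiconvex envelope. The quasiconvex envelope $h^{qc}$ of an admissible $h$ is upper semicontinuous, bounded below and convex along rank-one lines [4, Chapters 5 and 6].

**COROLLARY 10.** *Let $d,n\ge2$. There is a smooth admissible $h$ such that $I_h$ has a minimum on $X$ and*
$$\inf_XI_{h^{qc}}<\min_XI_h .$$
*In particular $R(I_{h^{qc}})$ is not contained in the closure of $R(I_h)$.*

*Proof.* Take $f$ and $u=u_{\mathbf 0}$ as in the preceding proof, with $L=|\Omega|$. Choose $\delta>0$ such that $|f(x,\xi)-f(x,0)|\le1/2$ for $x\in\overline\Omega$ and $|\xi|\le\delta$. Let $V$ be smooth on $\mathbf M$, with $0\le V\le V(0)=1$ and $V=0$ for $|\xi|\ge\delta$. Put $h=f+V$. Then $I_h(u)\le|\Omega|$, so $u$ minimizes $I_h$ by (10).

If $\alpha$ has rank one and $|\alpha|=\delta$, then
$$h^{qc}(x,0)\le\tfrac12h(x,\alpha)+\tfrac12h(x,-\alpha)\le h(x,0)-\tfrac12 .$$
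Since $h^{qc}\le h$, Theorem 6 (iv) gives $I_{h^{qc}}(u)\le I_h(u)-|\Omega|/4$. ■

## Some final considerations.

In one variable, the convexity of the range and the existence theorem of [1] belong to the theory built on Lyapunov's theorem; see [7] for a later treatment. Theorem 2 is elementary, and we include it to show that the restriction $d,n\ge2$ in Theorem 8 is sharp.

In several variables, relaxation without polynomial upper bounds has been studied under various structural assumptions, for instance in [8] for vector valued maps and in [9] for scalar ones. Corollary 10 shows that in the vector case smoothness and coercivity cannot replace such assumptions. Some assumptions of this kind also exclude gaps in the range. Indeed, let $G\le f\le C(1+G)$ with $f$ and $G$ admissible, $G\ge0$, and $G$ convex in $\xi$. Whenever $I_f(u)$ is finite, $t\mapsto I_f(tu)$ is continuous on $[0,1]$ by dominated convergence, and so $R(I_f)$ is a half-line.

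The earlier examples closest to ours are of two kinds.

The first kind concerns the Lavrentiev phenomenon. Ball and Mizel [10] and Davie [11] constructed smooth one-dimensional integrands with singular minimizers whose energy cannot be approached by regular maps. For integrands which are only continuous, Gratwick [12] obtained nowhere locally Lipschitz minimizers, and showed that approximation in energy cannot in general be achieved by Lipschitz variations. The device of penalizing larger and larger gradients in succession is familiar from constructions of this type. In those examples the gap separates a minimizer from a restricted class of competitors. In (10) it separates the minimizer from every other map.

The second kind concerns incompatible sets of gradients. Ball and James [13] showed that such sets produce local minimizers, and their point of view lies behind Lemma 5. The use of the minors relation together with the sign of $\det(\alpha-\alpha')$, in Step 2 of that lemma, is taken from Šverák [14]. Singular minimizers of smooth strongly polyconvex integrals occur even in the plane and with quadratic growth, as Guerra and Tione have shown [15]. Under such growth, however, the functional is continuous on $W^{1,2}$ and its range is an interval.

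What we add is the repeated use of incompatibility along thinner and denser tubes, each of which forces the next. We know of no earlier description of the ranges of these functionals, and of no published example of a finite continuous superlinear integrand $f(x,\xi)$ whose range on $X$ is disconnected.

Two questions remain open. The size of our penalties comes from a compactness argument, so we do not know which ranges occur under bounds $|\xi|^p-C\le f\le C(1+|\xi|^q)$ with $p<q$. Nor do we know whether gaps occur for finite continuous integrands independent of $x$, with smooth non-affine boundary values.
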